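# A Short Proof of Graceful Degradation on the Gaussian Wiretap Channel under SNR Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. Gaussian source is sent over a Gaussian wiretap channel, with one channel use per sample. The eavesdropper's SNR is known and lies strictly below a design SNR. The intended receiver's SNR is at least the design SNR, and is otherwise unknown to the transmitter. Wilson and Narayanan showed that, for a positive leakage rate and in the limit of long blocks, one encoder can be optimal at the design SNR and also have distortion exponent $-1$. We give a short, self-contained proof with a simpler encoder, which adds a constant to the scaled source and applies a rotation picked at random from a public list. The analysis uses one decoding lemma twice, and then Fano's inequality. No quantizer, binning or wiretap coding theorem is needed. The limiting distortion is at most that of Wilson and Narayanan at every SNR in the range, and the proof also covers a leakage rate tending to zero.

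## I. Introduction, System Model and Main Result

When a Gaussian source is sent over a Gaussian channel of the same bandwidth, scaling the source is optimal at every SNR [2]. It also gives a good deal of information to anyone who overhears the channel. Wilson and Narayanan [1] showed that this leakage can be limited while keeping optimality at a design SNR and a distortion that decays like $1/\mathrm{SNR}$. They quantize the source, protect the index with a wiretap code, and superimpose the quantization error. We obtain their result by rotating the source instead.

The source $\mathbf V$ has $n$ independent $\mathcal N(0,\sigma_v^2)$ components. The encoder maps it to $\mathbf X\in\mathbb R^n$ with $E\|\mathbf X\|^2\le nP$. As usual in wiretap coding, the encoder may use private randomness, the code is public, and there is no shared key. The intended receiver and the eavesdropper observe
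$$
\mathbf Y=\mathbf X+\mathbf W,\qquad \mathbf Y_e=\mathbf X+\mathbf W_e .
$$
The noises are white Gaussian, independent of $\mathbf V$ and of the encoder's randomness, with variances $\sigma_a^2$ and $\sigma_e^2$. Throughout,
$$
0<\sigma_a^2\le\sigma^2<\sigma_e^2 ,
$$
where $\sigma^2$ is the design noise variance. The receiver knows $\sigma_a^2$, but the encoder does not. We write $\mathrm{SNR}_a$, $\mathrm{SNR}_d$ and $\mathrm{SNR}_e$ for $P/\sigma_a^2$, $P/\sigma^2$ and $P/\sigma_e^2$. Logarithms are binary, and $C(x)=\frac12\log(1+x)$.

The distortion of the receiver's estimate $\hat{\mathbf V}$ and the leakage rate are
$$
D_n(\mathrm{SNR}_a)=\tfrac1nE\|\mathbf V-\hat{\mathbf V}\|^2,\qquad L_n=\tfrac1nI(\mathbf V;\mathbf Y_e).
$$
Let $I_\epsilon$ be the permitted leakage rate. If $I_\epsilon\ge C(\mathrm{SNR}_e)$, plain scaling meets the constraint and is optimal. We therefore assume $0\le I_\epsilon<C(\mathrm{SNR}_e)$ and define
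$$
R_0=C(\mathrm{SNR}_e)-I_\epsilon,\qquad Q=(P+\sigma^2)2^{-2R_0}-\sigma^2,\qquad D^*(\mathrm{SNR}_a)=\frac{\sigma_v^2}{1+Q/\sigma_a^2}.
$$
Since $0<R_0<C(\mathrm{SNR}_d)$, we have $0<Q<P$. The definition of $Q$ can be rewritten in two ways:
$$
C\!\left(\frac{P-Q}{Q+\sigma^2}\right)=R_0,\qquad C\!\left(\frac{Q}{\sigma^2}\right)=C(\mathrm{SNR}_d)-C(\mathrm{SNR}_e)+I_\epsilon. \tag{1}
$$

**Theorem.** *In this model, let $0\le I_\epsilon<C(\mathrm{SNR}_e)$.*

*(i) For every $\delta>0$ and all sufficiently large $n$, there is a single encoder with*
$$
L_n\le I_\epsilon+\delta\qquad\text{and}\qquad D_n(\mathrm{SNR}_a)\le D^*(\mathrm{SNR}_a)+\delta\quad\text{for all }\mathrm{SNR}_a\ge\mathrm{SNR}_d .
$$
*If $I_\epsilon>0$, the first inequality can be strengthened to $L_n\le I_\epsilon$.*

*(ii) Every code, even one designed with knowledge of $\mathrm{SNR}_a$, satisfies*
$$
D_n(\mathrm{SNR}_a)\ge\sigma_v^2\,2^{-2[C(\mathrm{SNR}_a)-C(\mathrm{SNR}_e)+L_n]} .
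$$

By (1), $D^*(\mathrm{SNR}_d)$ equals the bound in (ii) at $L_n=I_\epsilon$, so the scheme is optimal at the design SNR. Since $Q>0$, it also degrades gracefully:
$$
\lim_{\mathrm{SNR}_a\to\infty}\frac{\log D^*(\mathrm{SNR}_a)}{\log \mathrm{SNR}_a}=-1 .
$$
These are the two conclusions of [1]. Section III-D shows that the explicit distortion formula of [1] is achieved as well. As in [1], the exponent belongs to the limiting curve, with $n\to\infty$ taken first. For $I_\epsilon=0$, a case left open in [1], the guarantee is that the leakage *rate* can be made to tend to zero.

We now turn to earlier work. The wiretap channel is due to Wyner [3], and its Gaussian version to Leung-Yan-Cheong and Hellman [4]. The optimal distortion at a known SNR, and hence part (ii), is known; see Yamamoto [5] and [7, Theorem 4]. Bagherikaram and Plataniotis [6], and Villard, Piantanida and Shamai [7], gave hybrid schemes in which the encoder searches for a codeword jointly typical with the source. The mismatch formula reported in [6, Eq. (52)] already has exponent $-1$ at $I_\epsilon=0$, so we claim no priority for that phenomenon.

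The schemes of [1], [6] and [7] all need a source covering step, and the transmitted index depends on the source. The analysis in [1] also treats the quantization error as Gaussian and independent of the quantizer output, an idealization that needs justification at finite $n$. In our scheme the index is independent of the source and the interference is exactly Gaussian, so these issues do not arise.

The ingredients we use are classical. Bounding leakage by decoding a dummy index with the help of the secret is Wyner's device [3], and it is applied to hybrid codes in [7]. Encryption by rotations is studied by Sloane [8]. Yu, Li and Li [9] combine random rotations with uncoded transmission, using a shared key. Our decoding lemma is Shannon's random spherical code argument [10]. What we add is the offset, which lets the receiver identify the rotation without a key.

## II. A Rotation Based Scheme and a Simple Superposition Scheme

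This section motivates the construction and is not used in the proof. Let $K$ be a uniform random index, independent of the source, and let $\kappa=\sqrt{Q/\sigma_v^2}$.

### A. Rotation based scheme

Send $\mathbf X=\kappa O_K\mathbf V$, where $O_1,O_2,\dots$ are public orthogonal matrices. A receiver who knows $K$ can undo the rotation and reach the distortion $D^*$. However, $O_K\mathbf V$ has the same law for every value of $K$, so the channel output says nothing about $K$. The index has to be shared in advance, as in [9].

### B. A simple superposition scheme

Send $\mathbf X=\mathbf s_K+\kappa\mathbf V$, where $\mathbf s_K$ is a dummy codeword of power $P-Q$. This is the case of the scheme in [7] where the codeword is independent of the source. By (1), the receiver can decode $K$ at rates below $R_0$, and then reach $D^*$.

The index lowers the leakage from $I(\mathbf V,K;\mathbf Y_e)$ by the amount $I(K;\mathbf Y_e\mid\mathbf V)$, which we want to be about $nR_0$. But once $\mathbf V$ is given, only the power $P-Q$ carries information about $K$. So this amount is at most $nC((P-Q)/\sigma_e^2)$. That falls short when $Q+\sigma^2<\sigma_e^2$, which is the case for small $I_\epsilon$.

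In the next section one rotation acts on both layers. The receiver can still decode $K$, and the full power $P$ carries information about $K$ when $\mathbf V$ is given.

## III. Hybrid Scheme Using an Offset and a Random Rotation

Fix $R\in(0,R_0)$ with $R_0-R<\delta$, and let $M=\lceil2^{nR}\rceil$. The code is a list of $n\times n$ orthogonal matrices $O_1,\dots,O_M$. Put
$$
\mu=\sqrt{P-Q},\qquad \kappa=\sqrt{Q/\sigma_v^2},\qquad \mathbf 1=(1,\dots,1)^T.
$$
The encoder draws $K$ uniformly from $\{1,\dots,M\}$, independently of $\mathbf V$, and transmits
$$
\boxed{\ \mathbf X=O_K(\mu\mathbf 1+\kappa\mathbf V).\ } \tag{2}
$$
For every list, $E\|\mathbf X\|^2=nP$. The receiver chooses $\hat K$ to maximize $\langle O_k\mathbf 1,\mathbf Y\rangle$ over $k$, and outputs
$$
\hat{\mathbf V}=\beta\,(O_{\hat K}^T\mathbf Y-\mu\mathbf 1),\qquad \beta=\frac{\kappa\sigma_v^2}{Q+\sigma_a^2}.
$$

Besides the elementary rules for entropy, we use two textbook inequalities [11].

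- *Maximum entropy:* a random vector $\mathbf U\in\mathbb R^n$ has $h(\mathbf U)\le\frac n2\log\left(2\pi e\,E\|\mathbf U\|^2/n\right)$.
- *Fano's inequality:* if $K\in\{1,\dots,M\}$ can be guessed from $S$ with error probability at most $p$, then $H(K\mid S)\le1+p\log M$.

### A. Choice of the rotations

**Lemma.** *Let $a,b>0$, $0<R<C(a/b)$ and $M=\lceil2^{nR}\rceil$. Let the following all be independent: matrices $O_1,\dots,O_M$, each uniform (Haar) on the orthogonal group; a uniform index $K$; a noise $\mathbf N\sim\mathcal N(0,bI_n)$; and a nonzero random vector $\mathbf A$ with $\|\mathbf A\|^2/n\to a$ in probability. Put $\mathbf T=O_K\mathbf A+\mathbf N$. Then the probability of the error event*
$$
\big\{\langle O_k\mathbf A,\mathbf T\rangle\ge\langle O_K\mathbf A,\mathbf T\rangle\ \text{ for some }k\ne K\big\}
$$
*tends to zero as $n\to\infty$.*

*Proof.* In probability, $\|\mathbf N\|^2/n\to b$ and $\langle O_K\mathbf A,\mathbf N\rangle/n\to0$. The latter holds because its conditional law given $O_K\mathbf A$ is $\mathcal N(0,b\|\mathbf A\|^2/n^2)$. Hence the angle between $O_K\mathbf A$ and $\mathbf T$ converges in probability to the acute angle $\theta$ with
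$$
\sin\theta=\sqrt{b/(a+b)}=2^{-C(a/b)} .
$$
Fix $\phi\in(\theta,\pi/2)$ with $2^R\sin\phi<1$. The vectors $O_k\mathbf A$ all have the same length. So, outside an event of vanishing probability, an error requires some $O_k\mathbf A$ with $k\ne K$ to lie within angle $\phi$ of $\mathbf T$.

Given $(K,\mathbf A,\mathbf T)$, each such vector has a uniformly distributed direction. It lies within angle $\phi$ of $\mathbf T$ with probability
$$
\frac{\int_0^\phi\sin^{n-2}u\,du}{2\int_0^{\pi/2}\sin^{n-2}t\,dt}\le\sin^{n-1}\phi .
$$
For the inequality, substitute $\sin u=\sin\phi\,\sin t$. Since $u\le t$, this gives $du=\sin\phi\,(\cos t/\cos u)\,dt\le\sin\phi\,dt$. The union bound over $k\ne K$ is therefore at most $2^{nR}\sin^{n-1}\phi$, which tends to zero. ∎

Draw the matrices in (2) independently and uniformly, and apply the lemma twice.

1. *The intended receiver at the design SNR.* We have
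$$
\mathbf Y=O_K(\mu\mathbf 1)+\mathbf N,\qquad \mathbf N=\kappa O_K\mathbf V+\mathbf W. \tag{3}
$$
Given $K$ and the matrices, $\mathbf N\sim\mathcal N(0,(Q+\sigma_a^2)I_n)$, so $\mathbf N$ is independent of them. For $\sigma_a=\sigma$, take $\mathbf A=\mu\mathbf 1$, $a=P-Q$ and $b=Q+\sigma^2$. By (1), $C(a/b)=R_0>R$.

2. *An eavesdropper who is told $\mathbf V$.* Such an observer knows $\mathbf A=\mu\mathbf 1+\kappa\mathbf V$ and sees $\mathbf Y_e=O_K\mathbf A+\mathbf W_e$. By the law of large numbers, we may take $a=P$ and $b=\sigma_e^2$. Then $C(a/b)=C(\mathrm{SNR}_e)\ge R_0>R$.

Let $p$ and $p_e$ be the probabilities of the two error events for a given list of matrices. The average of $p+p_e$ over lists tends to zero. For each $n$, fix a list that does no worse than the average. From now on the list is deterministic, and $p+p_e\to0$.

### B. Distortion at the intended receiver

The same list works for every $\sigma_a\le\sigma$. To see this, write (3) as $\mathbf Y=\mathbf c_K+\sqrt{Q+\sigma_a^2}\,\mathbf G$, where $\mathbf c_k=\mu O_k\mathbf 1$ and $\mathbf G$ is standard Gaussian and independent of $K$. The $\mathbf c_k$ have equal length, so the error event is
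$$
\sqrt{Q+\sigma_a^2}\;\langle\mathbf c_k-\mathbf c_K,\mathbf G\rangle\ge\tfrac12\|\mathbf c_k-\mathbf c_K\|^2\quad\text{for some }k\ne K .
$$
This event shrinks as $\sigma_a$ decreases. Hence $\Pr(\hat K\ne K)\le p$ for all $\sigma_a\le\sigma$.

When $\hat K=K$, the output coincides with $\beta(\kappa\mathbf V+O_K^T\mathbf W)$. The vector $O_K^T\mathbf W$ is white Gaussian noise of variance $\sigma_a^2$, independent of $\mathbf V$. The unconditional mean square error of $\beta(\kappa\mathbf V+O_K^T\mathbf W)$ per sample is thus
$$
(1-\beta\kappa)^2\sigma_v^2+\beta^2\sigma_a^2=D^*(\mathrm{SNR}_a).
$$
For any value of $\hat K$, the bound $\beta\le1/\kappa$ gives
$$
\|\mathbf V-\hat{\mathbf V}\|\le2\|\mathbf V\|+\big(\|\mathbf W\|+2\mu\sqrt n\big)/\kappa .
$$
So $E\|\mathbf V-\hat{\mathbf V}\|^4\le c^2n^2$, with a constant $c$ that depends neither on $n$ nor on $\sigma_a\le\sigma$. Applying the Cauchy–Schwarz inequality on the event $\hat K\ne K$, we get
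$$
D_n(\mathrm{SNR}_a)\le D^*(\mathrm{SNR}_a)+c\sqrt p\qquad\text{for all }\mathrm{SNR}_a\ge\mathrm{SNR}_d. \tag{4}
$$

### C. Leakage to the eavesdropper

The leakage satisfies
$$
\begin{aligned}
I(\mathbf V;\mathbf Y_e)&\overset{(a)}{=}I(\mathbf V,K;\mathbf Y_e)-I(K;\mathbf Y_e\mid\mathbf V)\\
&\overset{(b)}{=}h(\mathbf Y_e)-h(\mathbf W_e)-\log M+H(K\mid\mathbf V,\mathbf Y_e)\\
&\overset{(c)}{\le}nC(\mathrm{SNR}_e)-(1-p_e)\log M+1 .
\end{aligned}
$$
Step (a) is the chain rule. Step (b) holds because $(\mathbf V,K)$ determines $\mathbf X$, and $K$ is uniform and independent of $\mathbf V$. Step (c) uses the maximum entropy bound for $\mathbf Y_e$, and Fano's inequality for the observer who is told $\mathbf V$. Since $\log M\ge nR$,
$$
\limsup_{n\to\infty}L_n\le C(\mathrm{SNR}_e)-R=I_\epsilon+(R_0-R)<I_\epsilon+\delta .
$$
Together with (4), this proves the first assertion of (i).

If $I_\epsilon>0$, apply that assertion with leakage rate $I_\epsilon-\eta$ and tolerance $\eta$, for a small $\eta>0$. Then $L_n\le I_\epsilon$. The new analog power $Q'$ tends to $Q$ as $\eta\to0$, and the new distortion curve is at most $(Q/Q')D^*$. Since $D^*\le\sigma_v^2$, a small enough $\eta$ gives $D_n\le D^*+\delta$ uniformly in $\mathrm{SNR}_a$. This completes the proof of (i). Part (ii) is proved in the Appendix. ∎

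### D. Comparison with earlier schemes and the outer bound

The scheme of [1] gives a fraction $\alpha\in(0,1]$ of the power to the digital layer; $\alpha=0$ is plain scaling. With $q=(1-\alpha)P$, its stated performance is
$$
I_\epsilon=C\!\left(\frac q{\sigma_e^2}\right),\qquad D_{\rm WN}=\frac{\sigma_v^2\,2^{-2R(\alpha)}}{1+q/\sigma_a^2},\qquad R(\alpha)=C\!\left(\frac{\alpha P}{q+\sigma^2}\right)-C\!\left(\frac{\alpha P}{q+\sigma_e^2}\right)>0 .
$$
At this leakage rate, (1) gives $R(\alpha)=C(Q/\sigma^2)-C(q/\sigma^2)$. Hence $Q>q$, and
$$
\frac{D^*}{D_{\rm WN}}=\frac{(Q+\sigma^2)(q+\sigma_a^2)}{(q+\sigma^2)(Q+\sigma_a^2)}=1-\frac{(Q-q)(\sigma^2-\sigma_a^2)}{(q+\sigma^2)(Q+\sigma_a^2)}\le1 .
$$
So the theorem achieves every leakage and distortion curve of the hybrid scheme in [1]. For $\alpha>0$, it is strictly better at every SNR above the design SNR.

Without side information, the formula of [6, Eq. (52)] is $D^*$ with $Q$ replaced by $Q(P+\sigma_a^2)/(P+\sigma^2)$. It too is at least $D^*$.

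Let $D_{\rm out}$ be the bound in (ii) at $L_n=I_\epsilon$. The gap to it is bounded uniformly in $\mathrm{SNR}_a$:
$$
\frac{D^*}{D_{\rm out}}=\frac{(P+\sigma_a^2)(Q+\sigma^2)}{(Q+\sigma_a^2)(P+\sigma^2)}\le\frac{1+\sigma^2/Q}{1+\sigma^2/P}.
$$
For the parameters plotted in [1], namely $P=\sigma_e^2=1$ and $\sigma^2=0.01$, we have $Q\ge0.495$. The gap is then below $0.05$ dB for every leakage rate and every $\mathrm{SNR}_a\ge\mathrm{SNR}_d$.

## IV. Conclusion

For a Gaussian source and a degraded Gaussian wiretap channel of matched bandwidth, an offset followed by a random rotation is asymptotically optimal at the design SNR, and its limiting distortion has exponent $-1$. The proof rests on the fact that the same list of rotations is a good channel code for two observers: the intended receiver, and an eavesdropper who is told the source. The first gives the distortion bound and the second gives the leakage bound. We have not determined whether $D^*$ is the best curve among schemes that are optimal at the design SNR.

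## Appendix

We prove part (ii) by a standard argument. First, the maximum entropy bound gives
$$
I(\mathbf V;\mathbf Y)\ge h(\mathbf V)-h(\mathbf V-\hat{\mathbf V})\ge\frac n2\log\frac{\sigma_v^2}{D_n}. \tag{5}
$$
The same inequality for $\mathbf Y_e$ shows that the eavesdropper's distortion is at least $\sigma_v^22^{-2L_n}$, as noted in [1].

The distortion depends only on the law of $(\mathbf V,\mathbf Y)$, and the leakage only on that of $(\mathbf V,\mathbf Y_e)$. We may therefore assume $\mathbf Y_e=\mathbf Y+\mathbf W'$, where $\mathbf W'$ is independent white Gaussian noise of variance $s=\sigma_e^2-\sigma_a^2$. With $\gamma=(P+\sigma_a^2)/(P+\sigma_e^2)$,
$$
\begin{aligned}
I(\mathbf V;\mathbf Y)-I(\mathbf V;\mathbf Y_e)&\overset{(a)}{=}h(\mathbf Y\mid\mathbf Y_e)-h(\mathbf Y\mid\mathbf V,\mathbf Y_e)\\
&\overset{(b)}{\le}h(\mathbf Y-\gamma\mathbf Y_e)-h(\mathbf W\mid\mathbf W_e)\\
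&\overset{(c)}{\le}\frac n2\log(2\pi e\,\gamma s)-\frac n2\log\!\left(2\pi e\,\frac{\sigma_a^2s}{\sigma_e^2}\right)\\
&=n\,[C(\mathrm{SNR}_a)-C(\mathrm{SNR}_e)] .
\end{aligned}
$$
Step (a) uses the Markov chain $\mathbf V\to\mathbf Y\to\mathbf Y_e$. In (b), we subtract $\gamma\mathbf Y_e$ and drop the conditioning in the first term, and we condition additionally on $\mathbf X$ in the second. Step (c) evaluates the Gaussian entropy $h(\mathbf W\mid\mathbf W_e)$ and applies the maximum entropy bound, using
$$
\tfrac1nE\|\mathbf Y-\gamma\mathbf Y_e\|^2\le(1-\gamma)^2(P+\sigma_a^2)+\gamma^2s=\gamma s .
$$
Combining this chain with (5) proves (ii). ∎
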